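# COMMON MONOTONE OPERATORS FOR THE EXTENDED GENERAL VARIATIONAL INEQUALITIES: THE SHARP CONSTANT IS 3

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun's existence theorem for extended general variational inequalities requires a Lipschitz operator $T$ that is strongly monotone with respect to two Lipschitz operators $g$ and $h$. We ask when such a $T$ exists. It is necessary that all convex combinations of $g$ and $h$ be strongly nonexpanding with a common constant $\sigma$, and for affine operators on $R^n$ this is sufficient. We prove that, in dimension at least two, it is sufficient for all $\gamma$-Lipschitz pairs if and only if $\gamma<3\sigma$. For $\gamma>3\sigma$ we construct smooth planar pairs for which every operator monotone with respect to both is constant. Given $N$, these pairs can be chosen so that the problem is solvable, with nearly optimal constants, on every set of $N$ points. We also find the sharp constant for any finite number of operators.

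**AMS Subject Classification:** 47H05, 90C33, 30C62

**Key Words:** extended general variational inequalities, relative monotonicity, compositions of monotone operators

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $T,g,h:H\to H$. The extended general variational inequality of Noor [7] asks for a point $u$ with $h(u)\in K$ and

$$\langle Tu,g(v)-h(u)\rangle\ge0\quad\text{whenever } g(v)\in K.$$

Sun [9] studied its solvability and its merit functions. Theorem 3 of [9] has an unusual hypothesis: the same operator $T$ must be strongly $g$-monotone and strongly $h$-monotone. Either requirement alone is met by $T=g$ or $T=h$, but together they restrict the pair $(g,h)$. Which conditions on $g$ and $h$ ensure that such a $T$ exists?

When $g$ and $h$ are bi-Lipschitz homeomorphisms, this amounts to writing $h\circ g^{-1}$ as a composition of two strongly monotone Lipschitz operators. For matrices the answer is classical: a matrix is a product of two matrices with positive definite symmetric parts exactly when it has no eigenvalue in $(-\infty,0]$; see Ballantine and Johnson [2]. Equivalently, all convex combinations of $g$ and $h$ are invertible. The nonlinear form of this condition is

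$$\|(1-t)(g(u)-g(v))+t(h(u)-h(v))\|\ge\sigma\|u-v\|,\quad u,v\in H,\ 0\le t\le1, \tag{1}$$

for some $\sigma>0$, and it is still necessary.

Monotone pairs of nonlinear operators are used in proximal methods, where the monotonicity is a hypothesis; see Le, Mazgouri and Théra [6]. Scaled relative graphs [8] give necessary two-point conditions for an operator to be a composition of a given type. Abdelgalil and Georgiou [1] factor diffeomorphisms of closed manifolds that are isotopic to the identity into finitely many optimal transport maps. These results do not decide whether two monotone factors suffice, and we know of no earlier study of the sufficiency of (1).

We show that, if $\dim H\ge2$, condition (1) is sufficient for all $\gamma$-Lipschitz pairs exactly when $\gamma<3\sigma$. In that range $T=g+h$ works. For $k\ge3$ operators, the constant $3$ is replaced by $\sqrt{(2k-2)/(k-2)}$. The counterexamples come from a dichotomy in the plane. Consider any open condition on difference quotients that is preserved by rotations, reflections and passing to convex combinations. Then either the sum of the operators is always monotone with respect to each of them, or some smooth family satisfying the condition admits only constant $T$.

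Section 2 contains the definitions and two lemmas that are essentially known. Section 3 contains the construction, the dichotomy and its consequences.

## 2. Preliminaries

When two points $u,v$ are understood, we write $\Delta u=u-v$ and $\Delta f=f(u)-f(v)$. Throughout, $k\ge2$ and $0<\sigma\le\gamma$.

**Definition 1.** An operator $T$ is *$g$-monotone* if $\langle\Delta T,\Delta g\rangle\ge0$ for all $u,v$, and *strictly $g$-monotone* if the inequality is strict for $u\ne v$. An operator $g$ is *strongly nonexpanding with constant $\sigma$* if $\|\Delta g\|\ge\sigma\|\Delta u\|$ for all $u,v$.

**Definition 2.** A family $g_1,\dots,g_k:H\to H$ is *of class $(\sigma,\gamma)$* if every convex combination of its members is $\gamma$-Lipschitz and strongly nonexpanding with constant $\sigma$.

An operator $T:H\to H$ is *compatible* with a family if it is $g_\nu$-monotone for every $\nu$; no continuity is required. It is *strongly compatible* if there are $\alpha,\beta>0$ such that

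$$\|\Delta T\|\le\beta\|\Delta u\|,\qquad\langle\Delta T,\Delta g_\nu\rangle\ge\alpha\|\Delta u\|^2\quad\text{for all }u,v,\nu. \tag{2}$$

**Remark 1.** The monotonicity, Lipschitz and nonexpansion hypotheses of [9, Theorem 3] bound each of $\|\Delta u\|,\|\Delta h\|,\|\Delta T\|,\|\Delta g\|$ by a constant multiple of the next one, cyclically. Hence they hold, for some constants, exactly when $g,h$ are Lipschitz and $T$ is strongly compatible with them. We are not concerned with the additional step size restriction in that theorem.

By (2) and the Cauchy–Schwarz inequality, every convex combination of the $g_\nu$ is strongly nonexpanding with constant $\alpha/\beta$. This proves the necessity of (1).

We recall why (1) is sufficient in the affine case; compare [2].

**Lemma 1.** *If $g,h:R^n\to R^n$ are affine and satisfy (1), then some linear operator is strongly compatible with them.*

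*Proof.* Let $G$ and $AG$ be the linear parts of $g$ and $h$. By (1), $A$ has no eigenvalue in $(-\infty,0]$. It therefore has a real square root $B$ with spectrum in the open right half-plane. Lyapunov's theorem gives a symmetric $P$ with $PB+B^{\top}P=2I$. For $T=PBG$ and $x=G\Delta u$,

$$\langle\Delta T,\Delta g\rangle=\|x\|^2,\qquad\langle\Delta T,\Delta h\rangle=\langle PBx,B^2x\rangle=\|Bx\|^2.\qquad\square$$

We identify $R^2$ with $\mathbb C$, so that $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. We denote closed discs by $B(a,s)$, and for $f:\mathbb C\to\mathbb C$ we put

$$f[u,v]=\frac{f(u)-f(v)}{u-v},\qquad\bar\partial f=\tfrac12(\partial_xf+i\,\partial_yf).$$

The next lemma is a large-scale form of Kovalev's theorem [5] that nonconstant $\delta$-monotone maps are quasisymmetric. We prove the form we need.

**Lemma 2.** *For each $\delta\in(0,1)$ there is $C\ge1$ with the following property. Suppose that $\rho>0$ and that $T:\mathbb C\to\mathbb C$ satisfies*

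$$\langle\Delta T,\Delta u\rangle\ge\delta|\Delta T||\Delta u|\quad\text{whenever }|\Delta u|\ge\rho. \tag{3}$$

*If $|a-b|\ge C\rho$, then*

$$\operatorname{diam}T\big(B(a,3|a-b|)\big)\le C|Ta-Tb|.$$

*If in addition $Ta=Tb$, then $T$ is constant.*

*Proof.* Suppose that $w-u$ and $v-w$ have length at least $\rho$, and that each makes an angle at most $\delta/2$ with a unit vector $z$. By (3),

$$\langle Tw-Tu,z\rangle\ge\tfrac\delta2|Tw-Tu|,\qquad\langle Tv-Tw,z\rangle\ge0.$$

Adding these gives

$$|Tw-Tu|\le\tfrac2\delta|Tv-Tu|. \tag{4}$$

Let $o=(a+b)/2$, $\ell=|a-b|$ and $\operatorname{osc}(s)=\operatorname{diam}T(B(o,s))$. All segments used below have length at least $\ell$ times a positive constant depending only on $\delta$. They are therefore longer than $\rho$ when $C$ is large.

Apply (4) with $u=a$, $v=b$ and $w\in B(o,\delta\ell/8)$. This gives

$$\operatorname{osc}(\delta\ell/8)\le\tfrac4\delta|Ta-Tb|.$$

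Next let $t=\delta/2$, $s\ge\delta\ell/8$ and $s\le|w-o|\le s/\cos t$. The points

$$u=o+(w-o)e^{-it}\cos t,\qquad v=o+(w-o)e^{it}\cos t$$

lie in $B(o,s)$, and

$$w-u=i(w-o)e^{-it}\sin t,\qquad v-w=i(w-o)e^{it}\sin t.$$

So (4) applies and yields

$$\operatorname{osc}(s/\cos t)\le(1+4/\delta)\operatorname{osc}(s).$$

A number of iterations depending only on $\delta$ reaches the radius $4\ell$, which proves the estimate. If $Ta=Tb$, iterating indefinitely shows that $T$ is constant. $\square$

## 3. Main Results

Put

$$c_2=3,\qquad\alpha_2=\tfrac14(9\sigma^2-\gamma^2),$$

and, for $k\ge3$,

$$c_k=\sqrt{\frac{2k-2}{k-2}},\qquad\alpha_k=(2k-2)\sigma^2-(k-2)\gamma^2.$$

Thus $\alpha_k$ has the sign of $c_k\sigma-\gamma$. We begin with the positive result.

**Theorem 1.** *If $g_1,\dots,g_k$ is of class $(\sigma,\gamma)$ and $T=g_1+\dots+g_k$, then*

$$\langle\Delta T,\Delta g_\nu\rangle\ge\alpha_k\|\Delta u\|^2\quad\text{for all }u,v,\nu.$$

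*In particular, $T$ is strongly compatible when $\gamma<c_k\sigma$.*

*Proof.* Let $p=\Delta g_\nu$, and let $q$ be the average of the other $k-1$ increments, so that $\Delta T=p+(k-1)q$. For $k=2$,

$$\langle\Delta T,p\rangle=\tfrac14\|2p+q\|^2-\tfrac14\|q\|^2.$$

For $k\ge3$,

$$\langle\Delta T,p\rangle=\tfrac{k-1}2\|p+q\|^2-\tfrac{k-3}2\|p\|^2-\tfrac{k-1}2\|q\|^2.$$

Now use $\|2p+q\|\ge3\sigma\|\Delta u\|$, $\|p+q\|\ge2\sigma\|\Delta u\|$ and $\|p\|,\|q\|\le\gamma\|\Delta u\|$. $\square$

For $\|\Delta u\|=1$, equality holds in these estimates at the complex numbers

$$q_*=\sigma+i\ell,\qquad p_*=\begin{cases}\sigma-i\ell/2,&k=2,\\ \sigma-i\ell,&k\ge3,\end{cases}\qquad\ell=\sqrt{\gamma^2-\sigma^2}. \tag{5}$$

The segment $[p_*,q_*]$ lies in the annulus $\sigma\le|z|\le\gamma$. So the sum can fail when $\gamma>c_k\sigma$, even for linear families. By Lemma 1, however, another operator may then succeed, and we have to exclude all of them.

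The idea is to let the operators take turns. If one of the $g_\nu$ has derivative $p$ on each piece of a segment, then $\langle Tu,p\rangle$ is nondecreasing along the whole segment for every compatible $T$. Each operator needs this derivative on only about $1/k$ of the length, so its average derivative can be far from $p$.

The difficulty is to extend such data to the plane with almost no loss in the constants. The next lemma does this. It uses a martingale with small steps, in the spirit of Kahane [4], and an extension in the spirit of Beurling and Ahlfors [3].

**Lemma 3.** *For all $\varepsilon,r>0$ there are real numbers $m_1,\dots,m_k$ with $|m_\nu-(1-1/k)|\le\varepsilon$ and $C^\infty$ maps $\psi_\nu:\mathbb C\to\mathbb C$ such that:*

*(i) $|\psi_\nu(u)-m_\nu u|\le r$ everywhere, and $\psi_\nu(u)=m_\nu u$ outside $[-2,2]\times[-r,r]$;*

*(ii) for every $u$ and $\nu$ there is $c\in[0,1]$ with $\|D\psi_\nu(u)-cI\|\le\varepsilon$;*

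*(iii) the interval $[-1,1]$ can be divided into finitely many closed intervals, on each of which some $\psi_\nu$ is constant.*

*Proof.* (a) *Construction on the line.* Choose a smooth $1$-periodic function $\chi:R\to[0,1]$ that vanishes on a neighbourhood of $[0,1/k]$ and has mean within $\varepsilon/2$ of $1-1/k$. Put $\chi_\nu(s)=\chi(s-\nu/k)$. The interiors of the zero sets of the $\chi_\nu$ cover $R$.

Let $\eta=\varepsilon/50$, choose $a>0$ with $a\sup|\chi'|\le\eta$, and define

$$(QF)(s)=\frac1{2\pi}\int_0^{2\pi}F(s+a\cos t)\,dt.$$

The operator $Q$ multiplies every nonconstant Fourier mode by a number of modulus less than $1$. Since the Fourier series of $\chi_\nu$ converges absolutely, $Q^M\chi_\nu$ tends uniformly to the mean of $\chi$ as $M\to\infty$. Fix $M\ge1$ so that the numbers $m_\nu=(Q^M\chi_\nu)(0)$ satisfy the required bound.

We shall choose frequencies $L_1,\dots,L_M$, common to all $\nu$, with $L_1\ge17$ and $L_j\ge2L_{j-1}$. Suppressing $\nu$ from the notation, put

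$$F_j=Q^{M-j}\chi_\nu,\qquad S_j(x)=a\sum_{l=1}^j\cos L_lx,\qquad\xi_j=F_j\circ S_j\qquad(0\le j\le M),$$

$$w_j=\xi_j-\xi_{j-1},\qquad P_j(x)=\int_0^xw_j(s)\,ds\qquad(1\le j\le M).$$

Then $0\le\xi_j\le1$, $\xi_0=m_\nu$, $\xi_M=\chi_\nu\circ S_M$ and $a|F_j'|\le\eta$. We claim that, if each $L_j$ is large enough in terms of the preceding ones, then

$$|w_j|\le2\eta,\qquad|w_j'|\le3\eta L_j,\qquad|P_j|\le13\eta/L_j\quad\text{on }[-2,2]. \tag{6}$$

The second bound follows from $|\xi_j'|\le\eta(L_1+\dots+L_j)\le2\eta L_j$. For the other two, write $w_j(x)=E(x,L_jx)$, where

$$E(x,t)=F_j(S_{j-1}(x)+a\cos t)-(QF_j)(S_{j-1}(x)).$$

This function does not depend on $L_j$, has mean zero in $t$, and satisfies $|E|\le2\eta$. Let $G$ be its periodic primitive in $t$ with mean zero. Then $|G|\le2\pi\eta$ and

$$L_jP_j(x)=G(x,L_jx)-G(0,0)-\int_0^x(\partial_xG)(s,L_js)\,ds.$$

The smooth function $\partial_xG$ also has mean zero in $t$. The same integration by parts therefore shows that the last integral is $O(1/L_j)$, uniformly on $[-2,2]$. Since $4\pi<13$, this proves (6).

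(b) *Extension to the plane.* Let $\omega:R\to[0,1]$ be smooth, even and nonincreasing on $[0,\infty)$, with $\omega=1$ on $[-1,1]$, $\omega=0$ outside $(-2,2)$, and $|\omega'|\le2$. For $u=x+iy$ set

$$\phi(u)=\sum_{j=1}^M\omega(L_jy)\big(P_j(x)+iy\,w_j(x)\big),\qquad\psi_\nu(u)=m_\nu u+\omega(x)\phi(u).$$

Only $|x|\le2$ needs to be considered. There $|\phi|\le34\eta/L_1$ by (6), and $\phi=0$ for $|y|\ge2/L_1$. So (i) holds if $L_1$ was chosen large.

Put $b=\sum_j\omega(L_jy)w_j(x)$. By (6),

$$|\partial_x\phi-b|\le3\eta\sum_{L_j|y|<2}L_j|y|\le12\eta,$$

$$|\partial_y\phi-ib|\le\sum_{1<L_j|y|<2}2L_j\big(|P_j|+|y||w_j|\big)\le34\eta.$$

The first sum is dominated by a geometric series, and the second has at most one term. With $c=m_\nu+\omega(x)b$, it follows that

$$\|D\psi_\nu-cI\|\le46\eta+68\eta/L_1\le\varepsilon.$$

The weights $\omega(x)\omega(L_jy)$ lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts thus expresses $c$ as a convex combination of $\xi_0(x),\dots,\xi_M(x)$. This proves (ii).

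On $[-1,1]$ we have $\frac d{dx}\psi_\nu(x)=\chi_\nu(S_M(x))$. Hence every point of this interval has a relative neighbourhood on which some $\psi_\nu$ is constant. Compactness gives (iii). $\square$

We now place two copies of this construction next to each other.

**Lemma 4.** *Let $p\in\mathbb C$, $q=(k-p)/(k-1)$ and $\varepsilon>0$. Let $\Sigma=[p,q]$ and $\Sigma'=[\bar p,\bar q]$. For $\theta\ge0$ put $\lambda_1=e^{i\theta}$, $\lambda_2=e^{-i\theta}$, and $\lambda_\nu=1$ for $\nu\ge3$. If $\theta$ is small enough in terms of $p,k,\varepsilon$, then for all $d,r\in(0,1)$ there are $C^\infty$ maps $g_1,\dots,g_k:\mathbb C\to\mathbb C$ such that:*

*(i) $|g_\nu(u)-\lambda_\nu u|\le r$ everywhere, and $g_\nu(u)=\lambda_\nu u$ for $|u|\ge3$;*

*(ii) $|\bar\partial g_\nu|\le\varepsilon$, and for any $u\ne v$ the $k$ numbers $g_\nu[u,v]$ are either all within $\varepsilon$ of $\Sigma$ or all within $\varepsilon$ of $\Sigma'$;*

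*(iii) the interval $[-1,1]$ can be divided into finitely many intervals $[s,t]$, for each of which there is $\nu$ with $g_\nu[s,t]=p$ and $g_\nu[s+id,t+id]=\bar p$.*

*Proof.* Apply Lemma 3 with parameters $\varepsilon'<1/4$ and $r'<d/4$. Put $\varphi_\nu(u)=\psi_\nu(u)/m_\nu-u$ and

$$g_\nu(u)=\lambda_\nu u+(\lambda_\nu-p)\varphi_\nu(u)+(\lambda_\nu-\bar p)\varphi_\nu(u-id).$$

Property (i) holds for small $r'$. On the half-plane $\operatorname{Im}u<3d/4$,

$$g_\nu(u)=pu+\frac{\lambda_\nu-p}{m_\nu}\,\psi_\nu(u).$$

On the half-plane $\operatorname{Im}u>d/4$ the same formula holds, up to an additive constant, with $\bar p$ in place of $p$ and $\psi_\nu(u-id)$ in place of $\psi_\nu(u)$. This gives (iii).

By Lemma 3(ii), $|\bar\partial\psi_\nu|\le\varepsilon'$, and integration along a segment shows that $\psi_\nu[u,v]$ is within $\varepsilon'$ of $[0,1]$. Moreover, $(\lambda_\nu-p)/m_\nu\to q-p$ as $\theta,\varepsilon'\to0$, and likewise for $\bar p,\bar q$. So, for small $\theta$ and $\varepsilon'$, we obtain the bound on $\bar\partial g_\nu$, and also the rest of (ii) whenever $u,v$ lie in one of the two half-planes.

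Otherwise $|u-v|\ge d/2$, and $g_\nu[u,v]=\lambda_\nu+O(r'/d)$. This is within $\varepsilon$ of $1\in\Sigma$ if $\theta\le\varepsilon/2$ and $r'$ is small. $\square$

Call a set $\mathcal D\subset\mathbb C^k$ *admissible* if it has the following three properties:

- it is open;
- it is invariant under simultaneous rotation and simultaneous conjugation of the entries;
- with each $(p_1,\dots,p_k)$, it contains every $k$-tuple with entries in $\operatorname{conv}\{p_1,\dots,p_k\}$.

The *quotients* of a planar family are the tuples $(g_1[u,v],\dots,g_k[u,v])$ with $u\ne v$.

**Theorem 2.** *For every admissible $\mathcal D$, exactly one of the following holds.*

*(A) For every planar family with quotients in $\mathcal D$, the sum $g_1+\dots+g_k$ is strictly $g_\nu$-monotone for all $\nu$.*

*(B) There is a $C^\infty$ planar family, with quotients in a compact subset of $\mathcal D$, whose only compatible operators are the constants. It can be chosen complex linear outside a disc, and with $\max_\nu\sup|\bar\partial g_\nu|$ arbitrarily small.*

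*Proof.* The alternatives clearly exclude each other. Consider the quadratic forms $\langle p_\nu,p_1+\dots+p_k\rangle$. They are indefinite, so they have no local minima. If they are all nonnegative on the open set $\mathcal D$, they are therefore positive there, and (A) holds.

Otherwise there are a tuple in $\mathcal D$, with average $\mu$, and an index $\nu$ such that $\langle p_\nu,\mu\rangle<0$. Put $p=p_\nu/\mu$, so that $\operatorname{Re}p<0$. In the notation of Lemma 4, $\mu q$ is the average of the other entries. By admissibility, $\mathcal D$ contains the compact set

$$(|\mu|\Sigma)^k\cup(|\mu|\Sigma')^k.$$

For all small $\varepsilon$, the families of Lemma 4, multiplied by $|\mu|$, thus have quotients in a compact subset of $\mathcal D$. This multiplication does not affect compatibility. It remains to choose $\theta,d,r$ so that the family of Lemma 4 admits only constants.

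Fix $\theta\in(0,\pi/3)$ small enough for Lemma 4. Let $\delta=\sin(\theta/2)$, and let $C$ be given by Lemma 2. Choose a positive integer $J$ with

$$\operatorname{Re}p+\frac{C|p|}{\delta J}<0. \tag{7}$$

Put $d=2^{-J}$, $\rho=d/C$ and $r=\delta\rho/2$. Let $T$ be compatible with the resulting family.

(a) *A sector condition.* If $|\Delta u|\ge\rho$, then Lemma 4(i) for $\nu=1,2$ gives

$$\langle\Delta T,e^{\pm i\theta}\Delta u\rangle\ge-2r|\Delta T|\ge-\delta|\Delta T||\Delta u|.$$

So a nonzero $\Delta T$ makes an angle at most $\pi/2+\theta/2$ with each of $e^{\pm i\theta}\Delta u$. Its angle with $\Delta u$ is then at most $\pi/2-\theta/2$. Thus (3) holds.

(b) *Two inequalities.* Put

$$W=T(1)-T(-1),\qquad W'=T(1+id)-T(-1+id).$$

On each interval of Lemma 4(iii), use monotonicity with respect to the corresponding $g_\nu$. Dividing by the length of the interval and summing, we get

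$$\langle W,p\rangle\ge0,\qquad\langle W',\bar p\rangle\ge0. \tag{8}$$

(c) *Comparison of $W$ and $W'$.* Let $x_j=1-2^{1-j}$ for $0\le j\le J$. Applying (3) to the partition $x_0<\dots<x_J<1$ of $[-1,1]$ gives

$$\delta\sum_{j=1}^J|Tx_j-Tx_{j-1}|\le\operatorname{Re}W.$$

Each disc $B(x_j,3|x_j-x_{j-1}|)$ contains $1$ and $1+id$, and $|x_j-x_{j-1}|\ge C\rho$. Apply Lemma 2 to the smallest term of the sum. It yields

$$|T(1+id)-T(1)|\le\frac C{\delta J}\operatorname{Re}W.$$

The same argument applies at $-1$. Hence $|W'-W|\le\frac{2C}{\delta J}\operatorname{Re}W$.

Adding the inequalities (8), we now obtain

$$0\le\langle W,p+\bar p\rangle+|p||W'-W|\le2\Big(\operatorname{Re}p+\frac{C|p|}{\delta J}\Big)\operatorname{Re}W.$$

By (7), $\operatorname{Re}W\le0$. By (3), $\operatorname{Re}W\ge\delta|W|$. Thus $W=0$, and Lemma 2 shows that $T$ is constant. $\square$

We can now answer the question of the introduction.

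**Theorem 3.** *Let $\dim H\ge2$. Every family of $k$ operators of class $(\sigma,\gamma)$ on $H$ has a strongly compatible operator if and only if $\gamma<c_k\sigma$.*

*If $\gamma>c_k\sigma$, there is a $C^\infty$ family of this class for which no operator is strictly $g_\nu$-monotone for all $\nu$. When $\dim H=2$, it can be chosen so that every compatible operator is constant.*

*Proof.* Sufficiency is Theorem 1. For the other assertions it is enough to treat the plane. Indeed, write $H=\mathbb C\times H'$ and extend a planar family by

$$\tilde g_\nu(u,u')=(g_\nu(u),\sigma u').$$

This preserves the class. The first component of an operator on $H$, restricted to $\mathbb C\times\{0\}$, inherits each of the monotonicity and Lipschitz properties in question.

(a) *The case $\gamma>c_k\sigma$.* The tuples whose convex hull lies in the open annulus $\sigma<|z|<\gamma$ form an admissible set $\mathcal D$. Choose $\sigma'>\sigma$ and $\gamma'<\gamma$ with $\gamma'>c_k\sigma'$, and form $p_*,q_*$ from these constants as in (5). Then $(p_*,q_*,\dots,q_*)\in\mathcal D$ and

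$$\langle p_*,p_*+(k-1)q_*\rangle<0.$$

The corresponding linear family violates (A). So (B) holds.

(b) *The case $\gamma=c_k\sigma$.* For the numbers (5), the average $\mu=(p_*+(k-1)q_*)/k$ is orthogonal to $p_*$. It has the form $\sigma+it\ell$, where $t\in(0,1)$ depends only on $k$. In particular, $m=|\mu|$ lies in $(\sigma,\gamma)$.

In (5), increase the real part $\sigma$ slightly and decrease $\ell$ so that $|\mu|$ remains equal to $m$. Then $|q_*|^2=m^2+(1-t^2)\ell^2$ decreases, so the new segment lies in the original open annulus. The ratios $p_*/\mu$ obtained in this way give a bounded sequence $p^{(j)}$ with $\operatorname{Re}p^{(j)}\to0$, whose segments $m\Sigma$ and $m\Sigma'$ lie in that annulus.

Apply Lemma 4 to $p^{(j)}$ with $\theta=0$, $d=2^{-j}$ and sufficiently small $\varepsilon$, and multiply by $m$. We obtain families of class $(\sigma,\gamma)$ that differ from $u\mapsto mu$ only in $B(0,3)$, and by at most $m$.

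Translate these perturbations into discs that are far apart, and add them all to $u\mapsto mu$. The resulting smooth family is again of class $(\sigma,\gamma)$. Indeed, if $u,v$ lie in different discs, all the numbers $g_\nu[u,v]$ are close to $m$. Otherwise they are the quotients of one of the separate families.

Suppose that $T$ satisfies (2). Define $W,W'$ as in the proof of Theorem 2, relative to the centre of the $j$-th disc. The summation leading to (8) now gives

$$m\langle W,p^{(j)}\rangle\ge2\alpha,\qquad m\langle W',\overline{p^{(j)}}\rangle\ge2\alpha.$$

Since $|W|\le2\beta$ and $|W'-W|\le2^{1-j}\beta$, we get

$$4\alpha\le m\beta\big(4|\operatorname{Re}p^{(j)}|+2^{1-j}|p^{(j)}|\big)\longrightarrow0,$$

a contradiction. $\square$

The assumption $\dim H\ge2$ is needed. On the line, the members of a family of class $(\sigma,\gamma)$ are all increasing or all decreasing, so one of $Tu=\pm u$ is strongly compatible.

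A map that turns no chord by more than a right angle is monotone. By Lemma 1, an invertible linear map that turns every chord by less than $\pi$ is a product of two monotone maps. For nonlinear maps, no bound on the angle beyond $\pi/2$ ensures this.

**Corollary 1.** *For every $\Theta\in(\pi/2,\pi)$ there is a $C^\infty$ diffeomorphism $f$ of the plane, equal to a rotation outside a compact set, such that the angle between $f(u)-f(v)$ and $u-v$ is less than $\Theta$ for all $u\ne v$, but $f$ is not a composition of two monotone maps.*

*Proof.* The pairs of nonzero complex numbers that make an angle less than $\Theta$ form an admissible set. Taking an obtuse angle and $|p_2|$ much larger than $|p_1|$ shows that (A) fails. Let $g,h$ be given by (B). They are smooth and bi-Lipschitz, hence diffeomorphisms. By construction, $f=h\circ g^{-1}$ is a rotation outside a compact set and satisfies the angle bound.

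If $f=f_2\circ f_1$ with $f_1,f_2$ monotone, then $f_1\circ g$ is compatible with $g,h$. It is therefore constant, which is impossible. $\square$

Finally, we show that the obstruction cannot be detected by solving (2) on sets of bounded size. By Remark 1, the largest ratio $\alpha/\beta$ that can be guaranteed for the class $(\sigma,\gamma)$ is at most $\sigma$.

**Theorem 4.** *Let $\gamma>c_k\sigma$, $N\ge2$ and $0<\eta<\sigma/\gamma$. There is a $C^\infty$ planar family of class $(\sigma,\gamma)$ whose only compatible operators are the constants, although every set of $N$ points carries a map $T$ that satisfies (2) on that set with $\beta=1+\eta$ and $\alpha=\sigma-\eta\gamma$.*

*Proof.* By Theorem 2(B) and part (a) of the proof of Theorem 3, there are families of class $(\sigma,\gamma)$ that admit only constants and have $|\bar\partial g_\nu|\le\varepsilon$, with $\varepsilon$ arbitrarily small.

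For a tuple $(p_1,\dots,p_k)$ whose convex hull lies in $\sigma\le|z|\le\gamma$, let $\tau$ be the unit vector pointing to the point of the hull nearest to $0$. It depends continuously on the tuple, and $\langle\tau,p_\nu\rangle\ge\sigma$ for all $\nu$. Write $\tau_{u,v}$ for its value at $(g_\nu[u,v])_\nu$.

We claim that, if $\varepsilon$ is small enough, then for all $u\ne v$ and all distinct $a,b\in B(v,N|u-v|)$,

$$|\tau_{a,b}-\tau_{u,v}|\,|a-b|\le\frac\eta N|u-v|. \tag{9}$$

Replacing $g_\nu(z)$ by $(g_\nu(v+(u-v)z)-g_\nu(v))/(u-v)$ preserves the class and the bound on $|\bar\partial g_\nu|$. So we may assume $u=1$, $v=0$ and $g_\nu(0)=0$.

Suppose that (9) fails along a sequence with $\varepsilon\to0$. Along it, $|a-b|\ge\eta/(2N)$. After passing to a subsequence, $a$ and $b$ converge to distinct points, and the maps converge locally uniformly. The limit maps are Lipschitz, and they are holomorphic by Weyl's lemma. By Liouville's theorem they are complex linear. Hence $g_\nu[a,b]$ and $g_\nu[1,0]$ have the same limit for every $\nu$. This contradicts the continuity of $\tau$ and proves (9).

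Given $N$ points, take a spanning tree of minimal total length. Define $T$, up to a constant, by

$$Ta-Tb=\tau_{a,b}(a-b)\quad\text{for each edge }\{a,b\}.$$

Let $u,v$ be two of the points. By minimality, every edge of the tree path from $v$ to $u$ has length at most $|u-v|$. The path therefore stays in $B(v,N|u-v|)$. Summing (9) along it gives

$$|\Delta T-\tau_{u,v}\Delta u|\le\eta|\Delta u|.$$

Consequently $|\Delta T|\le(1+\eta)|\Delta u|$ and $\langle\Delta T,\Delta g_\nu\rangle\ge(\sigma-\eta\gamma)|\Delta u|^2$. $\square$

## References

[1] M. Abdelgalil, T.T. Georgiou, A Ballantine-type factorization of diffeomorphisms, arXiv:2609.06180 (2026).

[2] C.S. Ballantine, C.R. Johnson, Accretive matrix products, *Linear and Multilinear Algebra*, **3** (1975), 169-185.

[3] A. Beurling, L. Ahlfors, The boundary correspondence under quasiconformal mappings, *Acta Math.*, **96** (1956), 125-142.

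[4] J.-P. Kahane, Trois notes sur les ensembles parfaits linéaires, *Enseign. Math.*, **15** (1969), 185-192.

[5] L.V. Kovalev, Quasiconformal geometry of monotone mappings, *J. London Math. Soc.*, **75** (2007), 391-408.

[6] B.K. Le, Z. Mazgouri, M. Théra, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738 (2026).

[7] M.A. Noor, Projection iterative methods for extended general variational inequalities, *J. Appl. Math. Comput.*, DOI 10.1007/s12190-009-0234-9 (2009).

[8] E.K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, *Math. Programming*, **194** (2022), 569-619.

[9] M. Sun, Merit functions and equivalent differentiable optimization problems for the extended general variational inequalities, *Int. J. Pure Appl. Math.*, **63**, No. 1 (2010), 39-49.
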